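# Tensor Methods without a Density: Learning Mixtures of Generalized Linear Models from Discrete Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixtures of generalized linear models (GLMs) with binary or categorical input. Score function tensor methods learn such mixtures when the input has a smooth density, because cross-moments then equal expected derivatives of the regression function. Discrete input yields only finite differences, which lack the required low rank form. We show that the true derivatives can be computed anyway. The input coordinates may be strongly dependent: we need only their conditional probabilities, bounded away from zero. For every smooth low rank regression function, our algorithm estimates the expected derivative tensors to any inverse polynomial accuracy, in polynomial time, outside a small set of coordinates. It needs no incoherence or spectral gap, and its exponent is optimal up to a constant among statistical query algorithms. As a consequence, under a robust rank condition, we recover all parameters of a mixture of $d^{\Omega(1)}$ logistic regressions on $d$ discrete variables in polynomial time.

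## 1 Introduction

A generalized linear model predicts a response by applying an activation function to a linear function of the input. In a mixture of GLMs, a hidden variable decides which of several such models produces each response. The likelihood is not concave, and local search carries no global guarantee.

Sedghi, Janzamin and Anandkumar [1] gave a guaranteed method based on tensor decomposition. If the input has a smooth density, integration by parts turns the cross-moment of the response with the third order score function into

$$\mathbb E[\nabla^3F(x)]=\sum_{j\in[r]}w_j\rho_j\,u_j^{\otimes3},\qquad F(x):=\mathbb E[y\mid x].\tag{1}$$

Decomposing this tensor reveals the weight vectors $u_j$ up to scaling. Their paper closes by asking for an extension to discrete input. Words, genotypes and survey answers are all of this kind, and the restriction to continuous input persists in recent work on the method [4].

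Integration by parts does have a discrete analogue, but it produces finite differences. These do not obey the chain rule, so the tensor they form is not a sum of $r$ rank one terms. Treating them as derivatives leaves a bias that more samples cannot remove. Tensor decomposition then amplifies this bias by the condition number of the problem.

We remove the bias. Our main observation is that the low rank structure of $F$ almost determines its derivatives from its values on the discrete domain, and that they can be computed efficiently.

### 1.1 Summary of Result

The input consists of $d$ *sites*, each holding a symbol from a finite alphabet. We assume access to the law of each site given all the others. This is the discrete counterpart of the score function, and it is the quantity that masked token prediction estimates. Let $U=[u_1|\cdots|u_r]$.

**Theorem 1 (Informal Result).** *For every $\gamma\in(0,1)$ there is $c>0$ with the following property. Suppose that all conditional probabilities are at least $1/\mathrm{poly}(d)$, and that $r$, $\|U\|_F$ and the alphabet size are at most $d^c$. Let $\epsilon\ge\exp(-d^c)$.*

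1. *For every smooth $F(x)=G(U^\top x)$, we estimate $\mathbb E[\nabla^3F]$ to accuracy $\epsilon$, outside at most $d^\gamma$ sites, in time $\mathrm{poly}(d,1/\epsilon)$.*
2. *Suppose that $U$ retains an inverse polynomial least singular value after any $d^\gamma$ sites are deleted. For a non-degenerate mixture of logistic regressions, we recover all weight vectors, biases and mixing weights to accuracy $\epsilon$ in time $\mathrm{poly}(d,1/\epsilon)$. No site is excepted.*

Part 1 is Theorem 3. It also gives the weight vectors, up to scaling and outside the excepted sites, when the activations are unknown (Theorem 4). Part 2 is Theorem 5. It dispenses with the assumption $\rho_j\ne0$ of [1], and it provably finds the scales and biases, which [1] leaves to expectation maximization. For Ising input at any constant width, samples alone suffice (Corollary 6).

Two lower bounds complement these results. The trade-off in Part 1 between time, accuracy and excepted sites is optimal for statistical queries (Theorem 7). Access to the conditional probabilities cannot be dropped from Part 2 (Theorem 8).

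### 1.2 Overview of Techniques

**The bias is a diagonal:** By Taylor's formula, a finite difference across distinct sites equals the matching derivative plus higher derivatives in which some site is repeated. Repeated derivatives cannot be measured, since a bit cannot be raised twice. However, they are diagonal entries of matrices of rank $r$, and the off-diagonal entries of these matrices involve more distinct sites. We therefore start at a high order, where all derivatives are tiny, and work downward. At each order we fill in the diagonals and subtract them from the differences below. We never estimate the span of $U$, so no condition number enters.

**Unreliable sites expose themselves:** The expansion fails at sites with large weights, and a diagonal entry is undetermined if its row is not spanned by other rows. We do not know which sites these are. Our completion procedure either returns a value supported by many disjoint linear relations, or discards a small set of sites. A volume argument shows that few sites are ever lost, however many queries are made.

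## 2 Problem Formulation

**Notations:** We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$, and $s_{\min}$ is the $r$-th singular value. Each site $i\in[d]$ takes one of $q+1$ symbols, encoded as $x_i\in\{0,e_1,\dots,e_q\}\subset\mathbb R^q$. Thus $x$ lies in a set $\mathcal X\subset\{0,1\}^{dq}$, and binary input is the case $q=1$. The $dq$ entries $x(k)$ are called *coordinates*. For a set $I$ of sites, $x_I$ and $x_{-I}$ are the restrictions to $I$ and to its complement.

An *index* $a$ is a nonempty multiset of coordinates. Its order is $|a|$, its set of sites is $I(a)$, and $\partial^a$ is the corresponding partial derivative. It is *simple* if $|I(a)|=|a|$. For a vector $c$, we let $I(c)$ be the set of sites that meet its support. The matrix $U\in\mathbb R^{dq\times r}$ has columns $u_j$ and rows $U_k$.

### 2.1 Learning Problem

We receive independent samples $(x,y)$ with $x\sim p$ and $|y|\le1$. In a mixture of GLMs, a hidden $h\in[r]$ is drawn independently of $x$ with probabilities $w_j$, and

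$$\mathbb E[y\mid x,h=j]=g_j(\ell_j(x)),\qquad \ell_j(x):=\langle u_j,x\rangle+b_j .\tag{2}$$

Since the encoding is one-hot, $\ell_j$ may be any additive function of the symbols. We make two standing assumptions.

**(A1)** Every conditional probability $p(x_i\mid x_{-i})$ is at least $\alpha$, and the algorithm can evaluate it.

**(A2)** $F(x)=G(U^\top x)$, where $\|U\|_F\le B$ with $B\ge1$, and $G$ is a smooth function with
$$|\nabla^nG(z)[v_1,\dots,v_n]|\le n^n\|v_1\|\cdots\|v_n\|\quad\text{for all } n\ge1,\ z\in U^\top\mathrm{conv}(\mathcal X).$$

Assumption (A1) requires no independence, mixing or concentration. Model (2) satisfies (A2) whenever $|g_j^{(n)}|\le n^n$ for all $n\geq1$. This holds for the logistic and probit activations. It also holds for Poisson regression after $y$ is replaced by $\mathbf 1\{y=0\}$. The algorithms are given $r$ and the numerical bounds in our statements, but not $G$ or $U$.

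## 3 Expected Derivatives under Discrete Input

Let $a$ be a simple index and $I=I(a)$. For $a'\subseteq a$, let $\mathbf 1_{a'}$ be the configuration on $I$ that has ones exactly at $a'$. The finite difference and the discrete score are

$$\Delta_aF(x)=\sum_{a'\subseteq a}(-1)^{|a|-|a'|}F(\mathbf 1_{a'},x_{-I}),\qquad
\mathcal S_a(x)=\sum_{a'\subseteq a}(-1)^{|a|-|a'|}\frac{\mathbf 1\{x_I=\mathbf 1_{a'}\}}{p(x_I\mid x_{-I})}.$$

The next lemma is standard importance weighting.

**Lemma 2 (Moment form for discrete input).** *We have $|\mathcal S_a|\le\alpha^{-|a|}$, and for every function $\chi$,*
$$\mathbb E\big[y\cdot\mathcal S_a(x)\cdot\mathbb E[\chi\mid x_{-I}]\big]=\mathbb E[\chi\cdot\Delta_aF].$$

Indeed, $p(x_I\mid x_{-I})\ge\alpha^{|I|}$ by the chain rule, and $\mathbb E[y\,\mathcal S_a\mid x_{-I}]=\Delta_aF$, which depends only on $x_{-I}$. The law $p(\cdot\mid x_{-I})$ is computable, because the ratio of any two of its values is a product of single-site ratios.

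### 3.1 Toy Example: single GLM

Take binary input and $F=g(\ell)$ with $\ell=\langle u,x\rangle+b$. Lemma 2 and Taylor's formula give

$$\mathbb E[y\,\mathcal S_i]=u(i)\,\mathbb E[g'(\ell)]+\tfrac12u(i)^2\,\mathbb E[(1-2x_i)g''(\ell)]+\cdots .$$

The first term is the one we want. The second is the entry $M_{ii}$ of the rank one matrix $M=\frac12\mathbb E[(1-2x_i)\nabla^2F]$. Second differences approximate the off-diagonal entries of $M$, and $M_{ii}=M_{ik}M_{li}/M_{lk}$ for distinct $i,k,l$ with $M_{lk}\neq0$. So the leading bias can be measured and subtracted. What remains comes from third derivatives, which can be treated in the same way.

### 3.2 Recovering the expected derivatives

Call $U$ *$D$-spread* if every row has norm at most $D^{-1/6}$ and, for each set of at most $D$ sites, every row is a linear combination of rows outside that set with coefficients of $\ell_1$ norm at most $2r$. The second requirement is preserved by $U\mapsto UA$, so it places no limit on the condition number. We use this notion only to say when no site is lost.

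**Theorem 3 (Expected derivatives from discrete input).** *There is an absolute constant $C$ such that the following holds under (A1) and (A2). Let $\epsilon\le1/2$, and let $D$ be an integer with*
$$(2rqB\log(1/\epsilon))^C\le D\le d .$$
*There is an algorithm that answers adaptively chosen queries $\chi:\mathcal X\to[-1,1]$ with estimates of $\mathbb E[\chi\,\nabla^nF]$ for $n=1,2,3$. Each query takes*
$$(d/\alpha)^{O(1+\log(1/\epsilon)/\log D)}\log(2/\delta)$$
*samples, operations and evaluations of $\chi$. After $m$ queries, with probability at least $1-m\delta$, there is a single set $E$ of at most $D$ sites such that every returned entry whose sites avoid $E$ has error at most $\epsilon$. If $U$ is $D$-spread, then $E=\emptyset$.*

**Proof outline:** We tabulate $\mathbb E[\chi\cdot(\text{monomial})\cdot\partial^aF]$ up to order $N=O(1+\log(1/\epsilon)/\log D)$. Truncating the Taylor series at this order costs roughly $D^{-N/6}$. Each step down in order multiplies the error by only $O(qNr^3)$, which is at most $D^{1/12}$. See Appendix A.1.

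**Remark: Running time.** For $D=d^\gamma$ and $\alpha\ge d^{-O(1)}$, the cost is $(d/\epsilon)^{O(1/\gamma)}\log(2/\delta)$.

**Remark: Score estimation.** The conditionals enter only through Lemma 2, at orders up to $N$. A relative error $\eta\le 1/N$ in them changes those moments by $O(N\eta\alpha^{-N})$. Hence relative accuracy $(\alpha/d)^{O(N)}$ is enough, and this is inverse polynomial in the regime above.

## 4 Learning GLM Mixtures under Discrete Input

Full column rank does not identify a mixture from discrete input. If $U$ is diagonal and the input is binary, then $F$ is merely an affine function on $\mathcal X$. Some redundancy among the sites is therefore needed.

We say that $U$ has *$(D,\kappa)$-robust rank*, where $\kappa\ge2$, if $s_{\min}\ge1/\kappa$ after the rows at any $D$ sites are deleted. Put $K=d\kappa/\alpha$. Theorems 4 and 5 assume that

$$U\text{ has }(D,\kappa)\text{-robust rank},\qquad \epsilon\le\tfrac12,\qquad(2rqB\log(K/\epsilon))^{C_1}\le D\le d,\tag{3}$$

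for an absolute constant $C_1$. In both theorems, the time and sample complexity is

$$(K/\epsilon)^{O(\log(d/\alpha)/\log D)} .\tag{4}$$

This is $(d\kappa/\epsilon)^{O(1/\gamma)}$ when $D=d^\gamma$ and $\alpha\ge d^{-O(1)}$.

> **Algorithm 1: Learning a GLM mixture from discrete input**
>
> **input** Labeled samples and the conditionals $p(x_i\mid x_{-i})$.
> 1. Estimate $\mathbb E[\chi\nabla^3F]$ by Theorem 3. Use $\chi=1$ for unknown activations, and a random quadratic $\chi$ for the logistic activation.
> 2. Decompose the estimate on a random group of sites, and extend the components to the other sites (Appendix B).
> 3. For the logistic activation, isolate each component and solve for all its parameters (Appendix C).

### 4.1 Unknown activation functions

**Theorem 4 (Recovery of GLM mixtures under discrete input).** *Consider model (2) with unknown activations satisfying $|g_j^{(n)}|\le n^n$. Assume (3), and that $\rho_j:=\mathbb E[g_j'''(\ell_j)]$ satisfies $w_j|\rho_j|\ge1/\kappa$. Within the bound (4), and with probability $0.9$, we find $\hat v_1,\dots,\hat v_r$ such that, after relabeling,*
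$$\big|(w_j\rho_j)^{-1/3}\,\hat v_j(k)-u_j(k)\big|\le\epsilon$$
*for all $j$ and all coordinates $k$ outside at most $\sqrt D$ sites. If $U$ is $\lfloor\sqrt D\rfloor$-spread, this holds for every $k$.*

For the proof, see Appendix B.

### 4.2 Learning Mixtures of Logistic Regressions

Let $y\in\{0,1\}$ and $g_j=\sigma$, where $\sigma(t)=1/(1+e^{-t})$.

**Theorem 5 (Recovery of all parameters).** *Assume (3), and that for all $j$ and $k$,*
$$|u_j(k)|\le\ln\kappa,\qquad|b_j|\le\kappa,\qquad w_j\,\mathbb E[\sigma'(\ell_j)]\ge1/\kappa .\tag{5}$$
*Within the bound (4), and with probability $0.9$, we find estimates such that, after relabeling,*
$$\|\hat u_j-u_j\|+|\hat b_j-b_j|+|\hat w_j-w_j|\le\epsilon\qquad\text{for all }j\in[r].$$

The last condition in (5) says that each component is used and is not almost always saturated.

**Proof outline:** Decomposition on a reliable group of sites gives directions along which only one component varies. Differentiating along such a direction isolates that component, even in queries that depend on the unreliable sites. The identity $\sigma''=-\sigma'\tanh(\cdot/2)$ then leaves a single monotone GLM. A third order identity supplies the scale. See Appendix C.

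For an Ising model, the conditionals can be learned from the samples. Its *width* is the largest total absolute weight of the interactions and the field at one site.

**Corollary 6 (Unknown Ising input, smoothed weights).** *There is an absolute constant $c>0$ such that the following holds. Let $x$ follow an unknown Ising model of width $O(\log d)$. Let $U^0$ be any matrix with $r,\|U^0\|_F\le d^c$. Form $U$ by adding independent $\mathcal N(0,\varrho^2/d)$ entries, where $d^{-O(1)}\le\varrho\le1$. With probability $1-o(1)$ over $U$, every logistic mixture with this $U$ that satisfies (5) with $\kappa=d^{O(1)}$ is recovered from samples alone, to any inverse polynomial accuracy, in polynomial time.*

### 4.3 Lower bounds

A statistical query (SQ) algorithm [22] receives expectations of $[-1,1]$-valued functions of $(x,y)$, up to a tolerance. The algorithms of Theorems 3–5 are of this type. A task has *SQ complexity at least $M$* if $M$ queries of tolerance $1/M$ cannot solve it with probability $2/3$. Below, $d$ is sufficiently large.

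**Theorem 7 (The exponent in Theorem 3 is optimal).** *Let $x$ be uniform on $\{0,1\}^d$ and $r=B=1$. Let $2\le D\le\sqrt d/4$ and $\epsilon\le D^{-16}$. Estimating $\mathbb E[\nabla F]$ to accuracy $\epsilon$ outside $D$ sites has SQ complexity $d^{\Omega(\log(1/\epsilon)/\log D)}$.*

**Theorem 8 (The conditionals are needed).** *Consider the logistic mixtures with binary input that satisfy the assumptions of Theorem 5 with $\alpha=\epsilon=1/4$, $D=\lfloor d^{1/4}\rfloor$ and $\kappa=d^4$. Without access to the conditionals, recovering their weight vectors has SQ complexity $\exp(d^{\Omega(1)})$.*

Both proofs are in Appendix A.2.

## 5 Related Works

**Score function methods:** Higher order score functions were introduced in [2]. They were applied to GLM mixtures in [1] and to neural networks in [3]. The plan of decomposing the tensor (1) is due to [1]. A parametric identity in [2] covers discrete variables, but it differentiates with respect to the parameters of $p$ and does not yield (1). Tian [4] lists discrete covariates as a limitation of the Stein approach to dimension reduction.

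**Mixtures of classifiers and regressions:** Guarantees for mixtures of classifiers [5, 6] and mixtures of experts [7] assume Gaussian input, as does the recent polynomial time algorithm for positive ReLU networks [8]. Chaganty and Liang [9] allow other designs for linear activations. They need linearly independent cubic monomials, which binary input does not provide. To our knowledge, no polynomial time recovery guarantee was known for a growing number of nonlinear components under dependent discrete input. For ReLU networks, learning is conditionally hard even with smoothed weights and smoothed Bernoulli input [10].

**Index models with discrete covariates:** Ai et al. [11] and Goldstein and Wei [12] analyze Gaussian estimators under non-Gaussian product designs. Their bounds contain a term that does not vanish with the sample size. Horowitz and Härdle [13] allow discrete covariates but also require a continuous one.

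**Tools from earlier work:** Discrete scores and Stein operators appear in [14, 15]. The lower bound in (A1) is the unbiasedness condition of [16]. Jain and Oh [17] fill in missing diagonals by low rank completion to learn mixtures of product distributions, under incoherence. There the off-diagonal moments are already exact, whereas here they are biased by diagonals of higher order. Spanning by rows of nearly maximal volume is the idea behind barycentric spanners [18]. The monotone iteration in Appendix C is GLMtron [19]. Our lower bounds use the Fourier argument of [23] and moment matching by duality, as in [24].

## 6 Conclusion

Score function tensor methods do not need a density. With discrete input, the low rank of the model supplies the derivatives that finite differences miss. Theorem 3 makes no use of the mixture structure, so it applies to other smooth low rank models as well.

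Several limitations remain. We allow $d^c$ components for a small constant $c$, while the continuous theory allows $d$. Our polynomials have large degree. We also need smooth activations, and it would be interesting to find conditions on the input under which thresholds can be handled.

## Appendix A: Proofs

### A.1 Proof of Theorem 3

**Parameters.** Set

$$\tau=D^{-1/6},\quad N=\max\Big\{3,\Big\lceil\tfrac{12\log(1/\epsilon)}{\log D}\Big\rceil\Big\},\quad A=60r^3,\quad\Lambda=6qNA,\quad\xi=\epsilon\Lambda^{-N},$$
$$\zeta=\frac{\xi}{2rN^N},\quad L=\lceil r\log(B/\zeta)\rceil,\quad\beta=\lceil B^2/\tau^2\rceil+(N+L+1)L,\quad Q_*=N+(2\beta+L+2)(L+2).$$

Let $Z=2rqB\log(1/\epsilon)\geq 2$. Then $N,\Lambda,L\le Z^{O(1)}$ and $\beta,Q_*\le Z^{O(1)}D^{1/3}$. So, for $C$ large enough,

$$4N^2\Lambda\le D^{1/12},\qquad\beta+(\beta+L)Q_*\le D.\tag{6}$$

A site is *light* if all its rows have norm at most $\tau$. At most $B^2/\tau^2$ sites are not light.

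**The table.** Fix a query $\chi$. For a set $T$ of coordinates, let $x^T=\prod_{k\in T}x(k)$. For $|T|\le|a|\le N$, define
$$m(T,a)=\mathbb E[\chi\,x^T\,\partial^aF].$$
This entry has *type* $(n,s)$ if $|a|=n$ and $|I(a)|=s$. An estimate of it is *accurate* if its error is at most
$$e(n,s):=\xi\,\Lambda^{N-n}A^{n-s}.$$
Note that $\xi\le e(n,s)\le\epsilon$.

**Lemma 9 (Expansion of a difference).** *Let $a$ be simple of order $n\le N$. There are explicit coefficients $c_{T',a'}$, independent of $F$ and indexed by $1\le|a'|\le N-n$, $I(a')\subseteq I(a)$ and $|T'|\le|a'|$, such that $\sum_{T',\,|a'|=j}|c_{T',a'}|\le(2qN)^j$ for each $j$. If the sites of $a$ are light, then*
$$\Big|\,\mathbb E[\chi x^T\Delta_aF]-m(T,a)-\sum_{T',a'}c_{T',a'}\,m(T\cup T',a+a')\Big|\le\xi/4 .$$

*Proof.* By the fundamental theorem of calculus,
$$\Delta_aF(x)=\int_{[0,1]^n}\partial^aF(x+v)\,dt,\qquad v=\sum_{k\in a}t_ke_k-\sum_{l\text{ at a site of }a}x(l)\,e_l .$$
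The segment from $x$ to $x+v$ lies in $\mathrm{conv}(\mathcal X)$. Expand the integrand around $x$ to order $N-n$. The operator $v\cdot\nabla$ is a sum of at most $2qN$ terms $t_k\partial_k$ and $-x(l)\partial_l$. Multiplying out $(v\cdot\nabla)^j/j!$ with $v$ held fixed, integrating over $t$, and using $x(l)^2=x(l)$ gives the coefficients.

If the sites are light, then $\|U^\top v\|\le2N\tau$. By (A2) and (6), the remainder is at most
$$(N+1)^{N+1}(2N\tau)^{N+1}\le(4N^2\tau)^{N+1}\le D^{-N/12}\Lambda^{-N-1}\le\xi/4.\qquad\square$$

**The algorithm.** We keep a set of *active* sites. It is initially $[d]$ and is carried over from one query to the next.

For each query, we first use Lemma 2 and fresh samples to estimate $\mathbb E[\chi x^T\Delta_aF]$ within $\xi/4$, for all table entries with simple $a$. We then visit the entries in decreasing order of $s$. For each $s$, entries with $n>s$ come before those with $n=s$. An entry is skipped if $I(a)$ contains an inactive site.

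* If $n=s$, let $\hat m(T,a)$ be the estimate of $\mathbb E[\chi x^T\Delta_aF]$ minus $\sum c_{T',a'}\hat m(T\cup T',a+a')$.
* If $n>s$, run Procedure 2.

We return $\hat m(\emptyset,a)$ for $|a|\le3$, with zero for entries that were not computed.

> **Procedure 2: Completing an entry $(T,a)$ of type $(n,s)$, $n>s$**
>
> Write $a=a^\circ+k+k'$, where $k$ and $k'$ are at the same site. Put $e=e(n,s+1)$ and
> $$\hat M(l,l')=\hat m(T,a^\circ+l+l'),\qquad R_c(l')=\hat M(k,l')-\sum_lc(l)\hat M(l,l').$$
> Start with $Q=I(a)$ and $J=\emptyset$. Repeat until $2\beta+1$ votes have been cast:
> 1. Find $c$ supported on active sites outside $Q$, with $\|c\|_1\le2r$ and at most $|J|+1$ nonzero entries, such that $|R_c(l')|\le4re$ for all $l'\in J$. If there is none, **fail**.
> 2. Add $I(c)$ to $Q$.
> 3. If some $l'$ at an active site outside $I(a)\cup I(c)$ has $|R_c(l')|>20r^2e$, add $l'$ to $J$ and its site to $Q$, and **fail** if $|J|>L$. If there is no such $l'$, cast the vote $\sum_lc(l)\hat M(l,k')$.
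>
> Return the median vote. On failure, deactivate all sites of $Q$.

Every entry that the procedure reads has order $n$ and at least $s+1$ sites, all active, so it has already been computed. Without its sparsity requirement, Step 1 is a linear program. Carathéodory's theorem, applied to the image of the $\ell_1$ ball in $\mathbb R^J$, turns any solution into a sparse one in polynomial time. There are at most $2\beta+L+2$ rounds, so $|Q|\le Q_*$.

The table has $(dq)^{O(N)}$ entries. Moreover, $q\le1/\alpha$ and $1/\xi\le d^N$. Hoeffding's inequality now gives the stated complexity, with failure probability $\delta$ per query. From here on, assume that all sample averages are within $\xi/4$.

**Volume.** For a set $\mathcal A$ of coordinates, let $\Phi(\mathcal A)$ be $\zeta^{-r}$ times the largest absolute determinant of $r$ vectors from $\{U_l:l\in\mathcal A\}\cup\{\zeta e_1,\dots,\zeta e_r\}$. For a set of sites, use all their coordinates. The function $\Phi$ is monotone, and $1\le\Phi\le2^L$.

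Say that $\mathcal A$ *spans* a coordinate $k$ if
$$U_k=\sum_{l\in\mathcal A}c(l)U_l+z\quad\text{with}\quad\|c\|_1\le2r,\quad\|z\|\le2r\zeta .$$
Expand $U_k$ in a basis that attains $\Phi(\mathcal A)$. By Cramer's rule, each coefficient has magnitude at most $\Phi(\mathcal A\cup\{k\})/\Phi(\mathcal A)$. Hence

$$\Phi(\mathcal A\cup\{k\})\le2\Phi(\mathcal A)\ \Longrightarrow\ \mathcal A\text{ spans }k.\tag{7}$$

**Good sites.** For the analysis only, we keep a shrinking set $\mathcal G$ of *good* sites. It starts as the set of light sites, and it loses every site that is deactivated. At the start, and after each failure, we also *prune* it. That is, as long as some set $Q'$ of at most $N+L+1$ sites has $\Phi(\mathcal G\setminus Q')<\Phi(\mathcal G)/2$, we remove $Q'$ from $\mathcal G$.

Active sites outside $\mathcal G$ are *bad*. The value $\Phi(\mathcal G)$ can halve at most $L$ times in the entire run. So at most $\beta$ sites are ever bad.

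**Lemma 10 (Completion).** *Suppose that, at the start of a call to Procedure 2, every computed entry whose sites are all good is accurate.*

*(i) If $I(a)\subseteq\mathcal G$ and the call returns a value, then that value is accurate.*

*(ii) If the call fails, then either $Q$ contains a bad site or $\Phi(\mathcal G\setminus Q)<\Phi(\mathcal G)/2$.*

*Proof.* In both parts we may assume $I(a)\subseteq\mathcal G$. Define the bilinear form
$$H(v,v')=\mathbb E\big[\chi x^T\,\nabla^nG(U^\top x)[v,v',(U_l)_{l\in a^\circ}]\big].$$
Then $H(U_l,U_{l'})=m(T,a^\circ+l+l')$. Good rows have norm at most $1$, so $\|H\|\le N^N$.

Let $c$ be supported on $\mathcal G\setminus I(a)$ with $\|c\|_1\le2r$, and put
$$\lambda(v)=H\Big(U_k-\sum_lc(l)U_l,\ v\Big).$$
Call a coordinate *admissible* if its site lies in $\mathcal G\setminus(I(a)\cup I(c))$. For admissible $l'$, the hypothesis gives
$$|R_c(l')-\lambda(U_{l'})|\le(1+2r)e\le3re.\tag{8}$$
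Also $|\lambda(z)|\le3rN^N\cdot2r\zeta\le3re$ whenever $\|z\|\le2r\zeta$. Consequently, if $|R_c|\le\theta$ on a set of admissible coordinates that spans $l''$, then
$$|\lambda(U_{l''})|\le2r(\theta+3re)+3re.\tag{9}$$

(i) The vectors $c$ behind different votes occupy disjoint sets of sites. So at least $\beta+1$ of the $2\beta+1$ votes have $I(c)\subseteq\mathcal G$. Consider one of them. We have $|I(a)\cup I(c)|\le N+L+1$, and $\mathcal G$ has been pruned. By (7), the admissible coordinates therefore span $k'$. All of them passed the test in Step 3. Thus (9), with $\theta=20r^2e$, gives $|\lambda(U_{k'})|\le49r^3e$. Since
$$\lambda(U_{k'})=m(T,a)-\sum_lc(l)H(U_l,U_{k'}),$$
the vote has error at most $49r^3e+2re\le Ae=e(n,s)$. A majority of the votes are accurate, and so is their median.

(ii) Suppose that $Q\subseteq\mathcal G$ at the time of failure. In each round, the coordinates of $J$ are admissible and satisfy $|R_c|\le4re$. By (9) and (8), every admissible $l'$ spanned by $J$ then has $|R_c(l')|\le17r^2e+3re\le20r^2e$. So a coordinate added in Step 3 is not spanned by $J$. By (7), adding it more than doubles $\Phi(J)$. Hence $|J|$ never exceeds $L$, and the failure occurred in Step 1.

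Suppose also that $\Phi(\mathcal G\setminus Q)\ge\Phi(\mathcal G)/2$. By (7), the coordinates of $\mathcal G\setminus Q$ span $k$, with some coefficient vector $c$ and remainder $z$. For $l'\in J$ we have $|\lambda(U_{l'})|=|H(z,U_{l'})|\le\xi\le e$. So $|R_c(l')|\le4re$ by (8). The linear program in Step 1 was therefore feasible, which is a contradiction. $\square$

**End of the proof.** We show by induction that every computed entry whose sites are all good is accurate. Shrinking $\mathcal G$ preserves this statement, and Lemma 10(i) covers entries with $n>s$. For $n=s$, Lemma 9 bounds the error by
$$\frac\xi4+\frac\xi4+\sum_{j=1}^{N-n}(2qN)^je(n+j,n)\le\frac\xi2+\xi\Lambda^{N-n}\sum_{j\ge1}3^{-j}\le e(n,n).$$

By Lemma 10(ii), each failure deactivates a bad site or halves $\Phi(\mathcal G)$. So there are at most $\beta+L$ failures over all queries. Let $E$ be the complement of the final $\mathcal G$. Then $|E|\le\beta+(\beta+L)Q_*\le D$, and every returned entry that avoids $E$ has error at most $\epsilon$.

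If $U$ is $D$-spread, take $\mathcal G=[d]$ and do not prune. The proof of Lemma 10 used $\Phi(\mathcal G)$ only to span $k$ or $k'$ outside a set of at most $D$ sites. This now holds by definition. So no call fails, and $E=\emptyset$. $\square$

### A.2 Proofs of Theorems 7 and 8

Encode the label as $\tilde y=\pm1$, and let $P_0$ be uniform on $\{0,1\}^d\times\{\pm1\}$.

**Lemma 11 (Hidden sites).** *Let $P$ have density $1+\phi$ with respect to $P_0$, where $|\phi|\le2$. Suppose that $\phi$ depends only on $\tilde y$ and a set $W$ of at most $\sqrt d$ sites, and is orthogonal to all functions of $\tilde y$ and fewer than $m$ sites. Permute the sites at random. Except with probability $4d^{-m/8}$, an algorithm making $d^{m/8}$ queries of tolerance $d^{-m/8}$ can be given the answers of $P_0$.*

*Proof.* The Fourier expansion of $\phi$ involves only subsets of $W$ of size at least $m$. A fixed set of such size lies in the permuted $W$ with probability at most $d^{-m/2}$. By Cauchy–Schwarz and Parseval, the squared difference between the two expectations of a fixed query has mean at most $4d^{-m/2}$. Apply Markov's inequality, and take a union bound over the queries that the algorithm makes when given the answers of $P_0$. $\square$

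*Proof of Theorem 7.* Let $|W|=k=4D$ and $t=\sum_{i\in W}x_i$. For odd $m$, let $P_m(t)$ be the coefficient of $\omega^m$ in $(1+\omega)^t(1-\omega)^{k-t}$. Put $c=e^{-8}k^{-m}$ and $\mathbb E[\tilde y\mid x]=F(x)=cP_m(t)$. Thus $U=\mathbf 1_W/\sqrt k$ and $G(z)=cP_m(\sqrt kz)$.

For complex $z$ within distance $1$ of $[0,\sqrt k]$, the value $t=\sqrt kz$ satisfies $|t|,|k-t|\le2k$. Cauchy's estimate on $|\omega|=1/k$ gives $|G(z)|\le1$. A second Cauchy estimate gives (A2).

On the cube, the generating function equals $\prod_{i\in W}(1+\omega(2x_i-1))$. So $F$ has Fourier weight only at level $m$, and the generating function has mean $1$. Differentiating it in $t$ multiplies it by $\ln\frac{1+\omega}{1-\omega}$. Hence $\mathbb E[\partial_iF]$ equals $2c/m$ on $W$ and zero elsewhere.

Let $m$ be the largest odd integer with $c/m>\epsilon$. It exists, and $m=\Omega(\log(1/\epsilon)/\log D)$. Thresholding a correct output at $c/m$ gives a set of size at most $5D$ that contains at least $3D$ sites of $W$. A set independent of $W$ does so with probability $O(d^{-1/2})$. Lemma 11, with $\phi=\tilde yF$, completes the proof. $\square$

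*Proof of Theorem 8.* **The mixture.** Let $R=\Theta(d^c)$ be even, for a small constant $c$. Choose disjoint sets of sites $W_*,W_0,\dots,W_R$ with $|W_*|=R^2$ and $|W_j|=D+1$. Their total size is at most $\sqrt d$. Put $t=\sum_{i\in W_*}x_i-R^2/2$.

Let $f_0(t)=(-1)^t/(2R)$ for $1\le t\le R$, and let $f_0=0$ elsewhere. For $0\le j\le R$, write $f_0(j+1)-f_0(j)=\varsigma_jw_j$ with $\varsigma_j=\pm1$ and $w_j>0$. Then $\sum_jw_j=1$. Define
$$\ell_j=4\varsigma_j(\ln d)\big(t-j-\tfrac12\big)+\frac1d\sum_{i\in W_j}x_i,\qquad\sum_jw_j\sigma(\ell_j)=\tfrac12+f .$$
With thresholds in place of $\sigma$, we would have $f=f_0$. Therefore $|f-f_0|\le3d^{-2-4\Delta(t)}$, where $\Delta(t)=\mathrm{dist}(t,[0,R+1])$.

**The input law.** Fix the sites outside $W_*$, and take expectations over the binomial law $\pi$ of $t$. On $[0,R+1]$, $\pi$ is decreasing and of order $1/R$. Let $P$ and $Q$ be polynomials of degree at most $m=\lfloor R^{1/5}\rfloor$, and let $\|\cdot\|$ be the maximum norm on $[0,R+1]$. Markov's polynomial inequality $\|Q'\|\le2m^2\|Q\|/R$ has three consequences:

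* $|Q(t)|\le e^{\Delta(t)}\|Q\|$, by Taylor expansion at the nearest endpoint.
* The total variation of $Q$ on the interval is at most $4m^2\|Q\|$.
* $|Q|\ge\|Q\|/2$ on a subinterval of length $R/(4m^2)$.

The first gives $\mathbb E|(f-f_0)Q|\le3d^{-2}\|Q\|$. Pairing consecutive terms of the alternating sum and using the second gives $|\mathbb E[fQ]|=O(m^2/R^2)\|Q\|$.

One of the polynomials $P\pm Q/(2R)$ has norm at least $\|Q\|/(2R)$. It equals $P+f_0Q$ on the integers of one parity in $[1,R]$. Applying the third consequence to it gives $\mathbb E|P+fQ|=\Omega(1/(m^2R))\|Q\|$. Since $m^4=o(R)$,
$$|\mathbb E[fQ]|\le\tfrac12\,\mathbb E|P+fQ| .$$
So $P+fQ\mapsto-\mathbb E[fQ]$ is a well-defined functional of norm at most $1/2$ on a subspace of $L^1(\pi)$. By Hahn–Banach, there is a function $\vartheta(t)$ with $|\vartheta|\le1/2$ such that $\mathbb E[\vartheta P]=0$ and $\mathbb E[(1+\vartheta)fQ]=0$ for all $P$ and $Q$. Choose one for each value of the sites in $W_0,\dots,W_R$, and set $p=2^{-d}(1+\vartheta)$.

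**The assumptions.** All conditionals of $p$ are at least $1/4$. After any $D$ deletions, each $W_j$ still contributes a row $e_j/d$, so $U$ has robust rank. Moreover $B=O(R^{3/2}\log d)$. The event $t=j$ shows that $w_j\mathbb E[\sigma'(\ell_j)]=\Omega(R^{-2}d^{-2})$. Hence (3) and (5) hold for small $c$.

**Hardness.** The joint law has $\phi=\vartheta+2\tilde y(1+\vartheta)f$. Given $t$ and the sites outside $W_*$, a function of at most $m$ sites averages to a polynomial in $t$ of degree at most $m$. So $\phi$ is orthogonal to all functions of $\tilde y$ and at most $m$ sites, and Lemma 11 applies. An accurate estimate of any $u_j$ reveals $W_*$, which cannot be guessed. $\square$

## Appendix B: Tensor Decomposition Method

We use the following form of Theorem 2.3 of Bhaskara et al. [20].

> Let $V=[v_1|\cdots|v_r]\in\mathbb R^{m\times r}$ have all its singular values in $[1/H,H]$. Suppose that a tensor is entrywise within $\eta\le1/\mathrm{poly}(m,H)$ of $\sum_jv_j^{\otimes3}$. Then a polynomial time algorithm finds every $v_j$, up to order, within $\eta\cdot\mathrm{poly}(m,H)$, with probability $0.99$.

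Their algorithm returns the terms $v_j^{\otimes3}$, which determine the real vectors $v_j$ stably.

Let $D'=\lfloor\sqrt D\rfloor$. Assign each site independently to one of $100D'$ *groups*, uniformly at random.

**Lemma 12 (Groups have full rank).** *Under (3), with probability $0.99$, the rows of every group form a matrix with $s_{\min}\ge1/(\kappa\sqrt{200D'})$.*

*Proof.* Let $\Sigma_i\in\mathbb R^{r\times r}$ be the sum of the outer products of the rows at site $i$. Let $\Sigma$ be the sum of $\Sigma_i$ over the remaining sites, and put $\lambda=3r\ln(B\kappa)/D$. Repeatedly remove a site with $\|\Sigma^{-1/2}\Sigma_i\Sigma^{-1/2}\|>\lambda$. Each removal multiplies $\det\Sigma$ by at most $1-\lambda$. Through the first $D$ removals, $\kappa^{-2r}\le\det\Sigma\le B^{2r}$. So the process stops after fewer than $D$ removals, with $\Sigma\succeq\kappa^{-2}I$.

The matrix Chernoff bound [21] concerns a sum of independent positive semidefinite $r\times r$ matrices of norm at most $\lambda$. If the sum has mean $\mu I$, then it is at least $\mu I/2$, except with probability $re^{-\mu/(8\lambda)}$. Apply this to the normalized remaining sites of one group, with $\mu=1/(100D')$. By (3), $\mu/(8\lambda)\ge D^{1/3}$. A union bound over the groups completes the proof. $\square$

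In the remaining proofs, we run Theorem 3 with $D'$ in place of $D$ and with accuracy $\eta=(\epsilon/K)^{C_2}$. We call an error *tiny* if it is at most $\eta K^{O(1)}$, where the exponent does not depend on $C_2$. We choose $C_2$ so that all final errors are below $\epsilon$, and then choose $C_1$ so that Theorem 3 applies. Any $\mathrm{poly}(K/\epsilon)$ queries fit within the bound (4), with total failure probability $0.01$.

*Proof of Theorem 4.* Query $\chi=1$. By the chain rule, the target is $M_3=\sum_jv_j^{\otimes3}$ with $v_j=(w_j\rho_j)^{1/3}u_j$. A random group avoids $E$ with probability at least $0.99$. By Lemma 12, decomposition recovers the restrictions of the $v_j$ to this group with tiny error.

The pseudoinverse of these restrictions gives *dual vectors* $v_j^*$, also with tiny error. They are supported on the group, have norm $K^{O(1)}$, and satisfy $\langle v_j^*,v_i\rangle=\mathbf 1\{i=j\}$. Then $M_3(v_j^*,v_j^*,e_k)=v_j(k)$. Evaluating this expression on the estimates gives tiny error for every $k$ outside $E$. $\square$

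## Appendix C: Learning the Scales, Biases and Remaining Weights

### C.1 Proof of Theorem 5

Write $\tilde x=(1,x)$ and $\theta_j=(b_j,u_j)$. Put $\psi(t)=\tanh(t/2)$. Then

$$\psi'=2\sigma',\qquad\sigma''=-\psi\sigma',\qquad\sigma'''=\tfrac12(3\psi^2-1)\sigma'.\tag{10}$$

Changing one site changes $\ell_j$ by at most $2\ln\kappa$, and $|(\ln\sigma')'|\le1$. So for $m=1,2$, the *tilted law* proportional to $\sigma'(\ell_j)^mp$ has all its conditionals at least $\alpha/\kappa^4$. By (5), its normalizing constant is at least $\kappa^{-2}$.

**Step 1: a non-degenerate tensor.** Let $t_0=\ln(2+\sqrt3)>1$. The functions $3\psi(t)^2-1$ and $t^2-t_0^2$ have the same sign. Both have simple zeros at $\pm t_0$, and both are bounded away from zero outside neighborhoods of these points. Hence, for an absolute constant $c>0$,
$$(t^2-t_0^2)\,\sigma'''(t)\ge c\,\sigma'(t)\min\{1,\mathrm{dist}(t,\{\pm t_0\})\}^2 .$$

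Delete the at most $B^2$ sites that contain an entry of magnitude above $1$. By robust rank, some remaining coordinate $k$ has $K^{-O(1)}\le|u_j(k)|\le1$. Two values of $\ell_j$ that differ by $u_j(k)$ cannot both be at distance less than $|u_j(k)|/2$ from $\{\pm t_0\}$. Conditioning on the other sites under the tilted law with $m=1$ gives
$$\mathbb E[(\ell_j^2-t_0^2)\,\sigma'''(\ell_j)]\ge K^{-O(1)} .$$
The factor $\ell_j^2-t_0^2$ is a quadratic form in $\tilde x$ with coefficients of size $K^{O(1)}$. So the matrix $\mathbb E[\sigma'''(\ell_j)\tilde x\tilde x^\top]$ has an entry of magnitude at least $K^{-O(1)}$.

Take $\chi=\tilde x^\top Y\tilde x/(d+1)^2$, where $Y$ has independent entries uniform on $[-1,1]$. Put $\rho_j=\mathbb E[\chi\sigma'''(\ell_j)]$. Conditioning on all entries of $Y$ but one shows that $\rho_j$ has density at most $K^{O(1)}$. With probability $0.99$, all $|\rho_j|$ are therefore at least $K^{-O(1)}$. We query $\chi$, whose target is $\mathbb E[\chi\nabla^3F]=\sum_jw_j\rho_ju_j^{\otimes3}$.

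The later queries depend on the chosen group, and $E$ depends on the queries. To avoid circularity, we run Steps 2–4 for *every* group, with a fixed time budget and with all queries clipped to $[-1,1]$. Afterwards we output the result of a uniformly random group. That group avoids the final $E$ with probability at least $0.99$. So it suffices to analyze a group that avoids $E$.

**Step 2: isolating a component.** Compute the dual vectors as in Appendix B. Fix $j$, and write $\ell=\ell_j$ and $s=\langle v_j^*,u_j\rangle=(w_j\rho_j)^{-1/3}$. Then $1\le|s|\le K^{O(1)}$. For $n=1,2,3$, define
$$\nu_n(f):=\mathbb E[f\,\nabla^nF]\big((v_j^*)^{\otimes n}\big)=w_js^n\,\mathbb E[f\,\sigma^{(n)}(\ell)].$$
One rescaled query evaluates $\nu_n(f)$ with tiny error, for any $f$ bounded by $K^{O(1)}$. Here $f$ may depend on all sites, including those in $E$.

Since $|\nu_1(1)|\ge1/\kappa$, we can read off the sign of $s$. Replacing $v_j^*$ by $-v_j^*$ if necessary, we assume $s>0$. Then $\nu_1$ is a positive measure.

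**Step 3: the parameters, given $s$.** By (10),
$$\Gamma(\theta):=\nu_1\big(\psi(\langle\theta,\tilde x\rangle)\tilde x\big)+\frac{\nu_2(\tilde x)}s=\nu_1\big([\psi(\langle\theta,\tilde x\rangle)-\psi(\ell)]\,\tilde x\big).$$
We work in the ball $\|\theta\|\le B+\kappa$, which contains $\theta_j$. Let $v=\theta-\theta_j$ and $t=\langle v,\tilde x\rangle$. Clearly $\|\Gamma(\theta)\|\le K^{O(1)}\|v\|$. From $\sigma'(\ell+t')\ge e^{-|t'|}\sigma'(\ell)$ we obtain
$$[\psi(\ell+t)-\psi(\ell)]\,t\ge2\sigma'(\ell)\,\frac{t^2}{1+|t|}.$$
Since $|t|\le K^{O(1)}$, it follows that $\langle\Gamma(\theta),v\rangle\ge K^{-O(1)}\,\tilde{\mathbb E}[t^2]$, where $\tilde{\mathbb E}$ refers to the tilted law with $m=2$.

Conditioning on all sites but one gives $\tilde{\mathbb E}[t^2]\ge\alpha v(k)^2/(2\kappa^4)$ for every coordinate $k$ of $x$. The constant coordinate satisfies $|v(0)|\le\tilde{\mathbb E}[t^2]^{1/2}+d\max_k|v(k)|$. Hence
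$$\langle\Gamma(\theta),v\rangle\ge K^{-O(1)}\|v\|^2 .$$

A step from $\theta$ along $-\Gamma(\theta)$, with a suitable step size $K^{-O(1)}$ and followed by projection onto the ball, therefore contracts $\|v\|$ by a factor $1-K^{-O(1)}$. After $K^{O(1)}\log(1/\eta)$ steps, the error is tiny. Because the iteration is a contraction, this remains true when $s$ and the values of $\nu_n$ have tiny errors.

**Step 4: the scale.** Put $f_*=-s\psi(\ell)$ and $\mathcal I=\nu_1(f_*^2)$. By (10), for every $f$,
$$2\nu_2(f)-\nu_1(f^2)=\mathcal I-\nu_1\big((f-f_*)^2\big),\qquad\text{and}\qquad s^2=\frac{3\mathcal I-2\nu_3(1)}{\nu_1(1)}.\tag{11}$$

Run Step 3 with each guess $s'$ from a grid of spacing $\eta$ on $[1,K^{O(1)}]$, and call the result $\theta(s')$. Evaluate $2\nu_2(f)-\nu_1(f^2)$ at $f=-s'\psi(\langle\theta(s'),\tilde x\rangle)$. By (11), no true value exceeds $\mathcal I$, and the grid point nearest to $s$ gives a value within a tiny distance of $\mathcal I$. So the largest estimate equals $\mathcal I$ up to a tiny error.

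The second identity in (11) now gives $s$, and one more run of Step 3 gives $\theta_j$. Finally, $w_j=\nu_1(1)/(s\,\mathbb E[\sigma'(\ell)])$. We estimate the expectation from samples, using $\hat\theta_j$.

All errors are tiny, there are $\mathrm{poly}(K/\epsilon)$ queries, and the failure probabilities sum to less than $0.1$. $\square$

### C.2 Proof of Corollary 6

Split the rows of $U$ into $\lfloor d/r\rfloor$ disjoint $r\times r$ blocks. Within a block, the distance from one column to the span of the others has density $O(\sqrt d/\varrho)$. With probability $1-o(1)$, all these distances are at least $\varrho/d^2$, so every block has $s_{\min}\ge\varrho/d^3$. Deleting $D=\lfloor\sqrt d\rfloor$ sites leaves some block intact. With probability $1-o(1)$ we also have $\|U\|_F=O(d^c)$. Thus (3) holds with $\kappa=d^{O(1)}$ when $c$ is small.

An Ising model of width $\lambda$ has $\alpha\ge e^{-O(\lambda)}$, and each of its conditionals is a logistic function of the other sites. Klivans and Meka [16] estimate the interactions to accuracy $\eta'$ with $\mathrm{poly}(d,e^\lambda,1/\eta')$ samples and time. Each intercept is then found by matching the mean of its site. This is stable because the logistic function has derivative at least $e^{-O(\lambda)}$ on the relevant range. So all conditionals are available to any inverse polynomial relative accuracy. By the remark on score estimation, Theorem 5 applies. $\square$
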